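# Approximately Proportional Participatory Budgeting with Private Costs: Bounds and Truthful Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportionality axioms for participatory budgeting assume that project costs are known. We let each cost be the private information of a supplier who owns that one project, while the voters' utilities are public. We ask how well a truthful mechanism, whose payments never exceed the budget limit, can approximate the core defined by the true costs.

For additive utilities with item values in $[0,1]$, we determine the optimal factor. For all $\varepsilon,\delta>0$, a randomized mechanism using polynomially many real-arithmetic operations returns, with probability at least $1-\delta$, a budget that protects all coalitions at once up to a factor $e/(e-1)+\varepsilon$ and an additive term. This term is large, but it depends only on $\varepsilon$ and $\delta$, and not on the number of voters or projects. No factor below $e/(e-1)$ is attainable for all $\delta$, even with one voter.

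We also give a deterministic exponential-time mechanism with factor $2$ and additive term $1$, for monotone submodular utilities with item values in $[0,1]$.

## 1 Introduction

> "In real-world PB elections, different projects differ vastly in their costs." — Peters, Pierczyński and Skowron [17]

> "Under the cost-based satisfaction measure, inefficient (i.e., more expensive) projects are seen as preferable to equivalent but cheaper ones." — Brill et al. [6]

In participatory budgeting (PB), residents vote on which projects their city should fund. Aziz, Lee and Talmon [2] introduced proportional representation axioms for PB with indivisible projects. Their principle is that a group of voters may claim whatever it could buy with its share of the money. They asked for axioms that are well justified, always satisfiable and computationally tractable.

What a group could buy depends on the costs, and these are often quoted by the party that would carry out the project. A supplier who is paid its quote has every reason to inflate it. Inflated quotes also shrink the claims that the axioms recognize. A budget can therefore be proportional for the quotes while giving some group far less than it could obtain at the true costs.

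Formally, we treat PB as procurement on behalf of many buyers. Suppliers bid, and a mechanism selects projects and pays for them. Bidding the true cost must be a dominant strategy, the *payments* must respect the budget limit, and proportionality is judged at the *true* costs. Our benchmark is the core, which protects every coalition, cohesive or not.

With one voter this is budget-feasible mechanism design [18]. In large markets, a single buyer can obtain a fraction $1-1/e$ of her optimal utility and no more [1]. The two obvious reductions to that case fail. Treating voters separately misses every project that costs more than one voter's share. Treating the electorate as one buyer allows a narrow majority to take everything. It is thus natural to expect that protecting exponentially many overlapping coalitions costs an additional factor. We show that it does not.

**Contributions.** A budget $W$ is in the $(\beta,K)$-core if no coalition can afford a bundle that gives each of its members $i$ utility at least $\beta u_i(W)+K$. Every item is worth at most $1$ to each voter, so $K$ is measured in projects.

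Our main result (Theorem 2) concerns additive utilities. It is a randomized mechanism that is truthful and budget feasible for every outcome of its coins. With probability at least $1-\delta$, its budget is in the $(e/(e-1)+\varepsilon,K)$-core, where $K$ depends only on $\varepsilon$ and $\delta$. The factor is optimal as $\varepsilon,\delta\to0$. Our bound on $K$ is polynomial in $1/\varepsilon$ and $1/\delta$ but far too large for actual elections, so the result is an asymptotic one.

The difficulty lies in making $K$ independent of the instance. We reach the factor $e/(e-1)$ with random prices. In a large electorate some voters will be unlucky, and they can form a coalition of their own. Helping them requires higher offers to suppliers who were rejected, which may reward a supplier for being rejected. We resolve this with many short, overlapping sequences of offers, and a test that finds the unlucky voters without using the bid of the supplier being priced.

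We also give a simple deterministic mechanism for the $(2,1)$-core (Theorem 1). Finally, we show that satisfaction cannot be measured by true cost, as it is in [2], once costs are private (Proposition 1). Table 1 summarizes the results.

### 1.1 Related Work

Aziz, Lee and Talmon [2] proposed the axiom BPJR-L and a sequential rule in the style of Phragmén. Peters, Pierczyński and Skowron [17] and Brill et al. [6] extended this theory to other measures of satisfaction.

The core was brought to PB by Fain, Goel and Munagala [8], and its approximations for indivisible projects were studied in [9, 12, 13, 16]. Becker, Greger and Peters [4] recently proved that the core of an approval-based committee election is non-empty. Skowron [19] obtained the core up to one project for additive utilities. All these works take costs as known.

Faliszewski et al. [10] study equilibria when proposers choose costs under existing PB rules, whereas we design the rule and the payments. We do not address strategic voters, for whom proportionality and strategyproofness conflict [15].

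Singer [18] introduced budget-feasible mechanisms and showed that the optimal deterministic factor for identical items is $2$. For additive values and no additive term, even randomized mechanisms cannot beat $2$ [7]. The work closest to ours is that of Anari, Goel and Nikzad [1], who obtained the tight factor $e/(e-1)$ for one additive buyer in a large market. Our price distribution is their allocation curve, and our lower bound is theirs. Posted prices were studied in [3], and setting prices from a random sample of suppliers in [5]. These works optimize a single objective. We know of no earlier truthful budget-feasible mechanism with a core guarantee.

We borrow three further ideas. Our voter weights are updated by dual averaging, as in the online market algorithm of Gao, Peysakhovich and Kroer [11]. Giving extra purchasing power to a few remaining voters is the principle of iterative rounding for the core [12, 13]. Theorem 1 adapts the argument of Peters and Skowron [16] that Proportional Approval Voting (PAV) approximates the core within a factor $2$.

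## 2 Preliminaries

There is a set $C$ of $m$ items, a set $V$ of $n$ voters, and a budget limit $L>0$. Item $c$ has a true cost $w(c)\ge0$, and $w(T)=\sum_{c\in T}w(c)$. Following [2], a set $W\subseteq C$ of funded items is called a *budget*.

Voter $i$ has a public monotone utility function $u_i$ with $u_i(\emptyset)=0$ and $u_i(c):=u_i(\{c\})\in[0,1]$. Utilities are additive except in Section 3.2. *Approval utilities* are additive with $u_i(c)\in\{0,1\}$. We write $x^+=\max\{x,0\}$.

Each item belongs to a different supplier, who submits a non-negative bid. A selected supplier gains its payment minus its true cost.

**Definition 1 (Truthful, budget feasible).** A deterministic mechanism is *truthful* if each item $c$ has a threshold $\tau_c\ge0$, independent of its own bid, with the following properties. The item is selected if its bid is below $\tau_c$ and rejected if its bid is above $\tau_c$. It is paid $\tau_c$ if selected, and nothing otherwise.

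The mechanism is *budget feasible* if the payments total at most $L$ for all bids. A randomized mechanism has these properties if it has them for every outcome of its coins.

This is the standard form of dominant-strategy mechanisms [14]. A truthful supplier never makes a loss, so $w(W)\le L$. When evaluating a budget we assume that bids equal true costs.

**Definition 2 ($(\beta,K)$-core).** A budget $W$ is in the *$(\beta,K)$-core* if, for every non-empty $S\subseteq V$ and every $T\subseteq C$ with $w(T)\le|S|L/n$, some $i\in S$ has
$$u_i(T)<\beta\,u_i(W)+K.$$

For approval utilities, the $(1,1)$-core is the usual core.

**Cohesive groups.** Suppose voter $i$ approves a set $A_i$, and each item has a public size $s(c)\in(0,1]$, such as the city's normalized estimate of its cost. Let $u_i(T)=s(A_i\cap T)$. If a group unanimously approves $T$ and can afford it, a $(\beta,K)$-core budget gives some member approved items of total size more than $(s(T)-K)/\beta$. This is an approximate form of extended justified representation, and hence of BPJR-L, with satisfaction measured by $s$.

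## 3 Proportionality with Private Costs

We first establish the limits of truthful mechanisms and then present our two mechanisms.

| Mechanism | Utilities | Guarantee | Holds | Time | Matching bound |
|---|---|---|---|---|---|
| Deterministic (Thm. 1) | monotone submodular | $(2,1)$-core | always | exponential | Remark 1, for approval utilities and no additive term |
| Randomized (Thm. 2) | additive | $(\frac{e}{e-1}+\varepsilon,\,K(\varepsilon,\delta))$-core | with probability $\ge1-\delta$ | polynomial | Prop. 2, as $\varepsilon,\delta\to0$ |

*Table 1: Both mechanisms are always truthful and budget feasible. Item values lie in $[0,1]$.*

### 3.1 Limits of Truthful Mechanisms

For a single voter who approves everything, BPJR-L requires a feasible budget of maximum true cost. This requirement cannot be usefully approximated, which is why we use utilities that do not depend on the private costs.

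**Proposition 1.** *For every truthful budget-feasible mechanism and every $m\ge2$, there is an instance with one voter and $m$ approved items in which some bundle costs exactly $L$, but $\mathbb E[w(W)]\le2L/m$.*

*Proof.* Let $L=m^2$ and let all costs be $1$. Every item with threshold at least $L$ is selected and paid at least $L$, so there is at most one such item. Hence some item $c$ has $\Pr[\tau_c\ge L]\le1/m$. Now raise $w(c)$ to $L$. This leaves $\tau_c$ unchanged, so $\mathbb E[w(W)]\le L/m+m=2L/m$. ∎

The next bound is due to Anari, Goel and Nikzad [1]. We include a proof in the form that we need.

**Proposition 2.** *Fix $\beta\ge1$, $K\ge 0$ and $\delta\in(0,1)$. Suppose a truthful budget-feasible mechanism returns a $(\beta,K)$-core budget with probability at least $1-\delta$ on every instance with one approval voter. Then $\beta\ge(1-\delta)\,e/(e-1)$.*

*Proof.* Let the voter approve all items. Draw the costs independently with $\Pr[w(c)\le s]=1/(e-s)$ for $s\in[0,e-1]$. Their mean is $e-2$. Let $L=(e-2+\eta)m$ with $\eta>0$. As $m\to\infty$, all of $C$ is affordable with probability tending to one, so
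$$\mathbb E|W|\ge(1-\delta-o(1))(m-K)/\beta.$$

Condition on the coins and on all costs except $w(c)$, and let $x$ be the probability that $c$ is selected. If $\tau_c\le e-1$, then $x\le1/(e-\tau_c)$. Otherwise $e-\tau_c<1$. In both cases the expected payment satisfies $\tau_cx\ge ex-1$. Summing over items gives $L\ge e\,\mathbb E|W|-m$, that is, $\mathbb E|W|\le(e-1+\eta)m/e$. Let $m\to\infty$ and then $\eta\to0$. ∎

### 3.2 A Deterministic Mechanism

For $x>-1$ let $H(x)=\sum_{k\ge1}\bigl(\frac1k-\frac1{k+x}\bigr)$. This function is increasing and concave, and $H(x)-H(x-1)=1/x$ for $x>0$. Hence, for $a\in[0,1]$,
$$H(x)-H(x-a)\le \frac ax\quad(x>0),\qquad H(x+a)-H(x)\ge \frac a{x+1}\quad(x\ge0).\tag{1}$$

Let $\Phi(W)=\frac Ln\sum_iH(u_i(W))$ be the PAV score expressed in money. The mechanism selects a set that maximizes $\Phi(W)$ minus the sum of the bids in $W$, over *all* subsets of $C$. Ties are broken by a fixed order that prefers larger sets. Each winner is paid the supremum of the bids with which it would win.

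**Theorem 1.** *For monotone submodular utilities with item values in $[0,1]$, this exponential-time mechanism is truthful and budget feasible, and its budget is in the $(2,1)$-core.*

*Proof.* Lowering a winner's bid raises the objective of all sets containing it by the same amount, so the selected set does not change. Thus the mechanism is truthful, and all winning bids of an item $c\in W$ lead to the same set $W$. Comparing $W$ with $W\setminus\{c\}$ gives $\tau_c\le\Phi(W)-\Phi(W\setminus\{c\})$.

By submodularity, $\sum_{c\in W}\bigl(u_i(W)-u_i(W\setminus\{c\})\bigr)\le u_i(W)$. By (1), each voter therefore contributes at most $L/n$ to the sum of these bounds on $\tau_c$. This proves budget feasibility.

For $c\notin W$, optimality, the tie-breaking order and (1) give
$$w(c)>\frac Ln\sum_{i\in V}\frac{u_i(W\cup\{c\})-u_i(W)}{u_i(W)+1}.$$
Suppose $u_i(T)\ge2u_i(W)+1$ for all $i$ in a non-empty set $S$. Then $T\setminus W\ne\emptyset$. Summing over $T\setminus W$ and using submodularity,
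$$w(T)>\frac Ln\sum_{i\in S}\frac{u_i(T)-u_i(W)}{u_i(W)+1}\ge\frac{|S|L}n.$$
So $S$ cannot afford $T$. ∎

**Remark 1.** For approval utilities, Theorem 1 gives some member of the coalition $u_i(T)\le2u_i(W)$, with no additive term. In this form the factor $2$ is optimal for deterministic mechanisms [18]. Take one voter, two approved items and $L=3$. A smaller factor forces both items to win at costs $(1,2)$ and at costs $(2,1)$. At costs $(1,1)$, each must then be paid at least $2$.

### 3.3 The Overlapping Runs Mechanism

We now turn to the main result.

**Theorem 2.** *For all $\varepsilon,\delta\in(0,1/2]$ there are a number $K=O\bigl(\varepsilon^{-13}\delta^{-1}\log\frac1{\varepsilon\delta}\bigr)$ and a randomized truthful budget-feasible mechanism with the following property. On every instance with additive utilities and item values in $[0,1]$, its budget is in the $\bigl(\frac e{e-1}+\varepsilon,K\bigr)$-core with probability at least $1-\delta$. The mechanism uses $O(nm+m\log m+n/\varepsilon^2)$ operations on real numbers.*

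**Parameters.** Let
$$r=\max\{100,\lceil40/\varepsilon\rceil\},\qquad \gamma=1/r,\qquad t_0=\gamma^2,\qquad \ell=\gamma+\gamma^2.$$
Let $K$ be the least positive integer with
$$\kappa:=\frac{2+2\ln(1+K)}K\le\frac{\delta\gamma^{13}}5.$$
Rescale the currency so that $L=(1+6\gamma)n$, and discard the items that no voter values.

**Random prices.** A *multiplier* is a random variable $\theta=e-e^\omega$, where $\omega$ is uniform on $[0,1]$. Thus $\theta\in[0,e-1]$ and $\mathbb E\theta=1$. For $z\ge0$ let $Q(z)=\mathbb E[\theta\,\mathbf 1\{\theta\ge z\}]$. This function is continuous and takes values in $[0,1]$.

**Lemma 1.** *For all $z\ge0$,*
$$\mathbb E[(e-\theta)\mathbf 1\{\theta\ge z\}]=(e-1-z)^+\qquad\text{and}\qquad\Pr[\theta\ge z]\le Q(z).$$
*Moreover, $Q(z)\ge1/2$ for $z\le1$.*

*Proof.* For $z\le e-1$ the expectation is $\int_0^{\ln(e-z)}e^\omega\,d\omega=e-1-z$, and otherwise it is zero. The inequality holds because conditioning on $\theta\ge z$ cannot lower the mean of $\theta$. For $z\le1$ it gives $Q(z)\ge\ln(e-1)>1/2$. ∎

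The mechanism is Algorithm 1. It computes a few *offers* for each item, and we call an offer *accepted* if it is at least the item's bid.

---

**Algorithm 1: Overlapping Runs.**

**Step 1 (coins).** Give each item an independent multiplier $\theta_c$ and an independent uniform position $x_c$ on the circle $[0,1)$. For $j\in\mathbb Z_r$, *arc $j$* consists of the items with position in $[j\gamma,(j+1)\gamma)$.

**Step 2 (runs).** For each $j\in\mathbb Z_r$, perform a separate *run $j$*. In this run, item $c$ has arrival time $t_c=(x_c-j\gamma+t_0)\bmod1$, and the items with $t_c<\ell$ are processed in order of arrival. Voter $i$ has *load* and *weight*
$$y_i(t)=1+Kt+\sum_{c:\,t_c<t}\theta_c\,u_i(c)\,a_c,\qquad\lambda_i(t)=\frac t{y_i(t)}.$$
Item $c$ receives the offer $\theta_c\nu_c$, where $\nu_c=\sum_i\lambda_i(t_c)u_i(c)$. Set $a_c=1$ if the offer is accepted, and $a_c=0$ otherwise.

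The items arriving in $[t_0,\ell)$ are exactly those of arc $j$. The earlier ones belong to arc $j-1$ and serve as a warm-up. We add a superscript $j$ when the run needs to be named.

**Step 3 (test).** Let $\Lambda_i^j=\lambda_i^j(t_0)$. For $c$ in arc $j$, use the quantities of run $j$ to define
$$z_c=\frac{\text{bid of }c}{\nu_c},\qquad\xi_i(c)=u_i(c)\bigl[(e-1-z_c)^+-(e-\theta_c)a_c\bigr].$$
Run $j$ is *steady for $i$ up to time $t$* if, for all $s\in[t_0,t]$,
$$\Bigl|\ln\frac{\lambda_i^j(s)}{\Lambda_i^j}\Bigr|\le4\gamma\qquad\text{and}\qquad\sum_{c:\,t_0\le t_c<s}\xi_i(c)\le\frac{\gamma^2}{\Lambda_i^j}.$$
Voter $i$ is *on track* at an item $c$ of arc $j$ if both of the following hold:

- run $j$ is steady for $i$ up to time $t_c$;
- every run $k\notin\{j,j+1\}$ is steady for $i$ up to time $\ell$ and satisfies $|\ln(\Lambda_i^k/\Lambda_i^j)|\le4\gamma$.

Otherwise she is *off track* at $c$.

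**Step 4 (supplementary offers).** For each arc $j$, set $g_i=y_i^{j-1}(\ell)$ for all $i$ and process the items of the arc in order. Item $c$ receives the offer
$$q_c=r^2\sum_{i\text{ off track at }c}\frac{u_i(c)}{g_i}.$$
If it is accepted, increase every $g_i$ by $u_i(c)$.

**Step 5 (purses).** The list of offers of each run has a purse of $\gamma(1+5\gamma)n$. The list of supplementary offers of each arc has a purse of $\gamma^2n$. An offer is *void* if, together with all earlier accepted offers of its list, it exceeds the purse. Voiding does not affect Steps 2–4.

Let $\tau_c$ be the highest non-void offer to $c$, or $0$ if there is none. Select $c$ and pay $\tau_c$ if its bid is at most $\tau_c$.

---

The runs resemble Phragmén's rule. Voters earn money at a constant rate, and a voter's weight is her earnings divided by her load. The supplementary offers give large purchasing power to the voters for whom the runs behave unexpectedly.

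**Proposition 3.** *Algorithm 1 is truthful and budget feasible.*

*Proof.* Fix the coins and an item $c$ of arc $j$. It takes part in run $j$, possibly in run $j+1$, and in no other run. Its offer in a run depends only on the bids of earlier items of that run.

Its supplementary offer depends on the runs outside $\{j,j+1\}$, on run $j$ before $c$ is processed, and on the earlier supplementary offers of arc $j$ and their acceptance. By induction along the arc, none of these depends on the bid of $c$. The same holds for whether an offer to $c$ is void. Hence $\tau_c$ is independent of the bid of $c$.

Every positive payment equals a non-void accepted offer. In each list, these offers total at most the purse. The purses sum to $r\gamma(1+5\gamma)n+r\gamma^2n=L$. ∎

Each item receives at most three offers. Weights are monotone between arrivals, so steadiness needs to be checked only at arrivals and endpoints. This gives the running time in Theorem 2. The rest of the theorem follows from Propositions 4 and 5 below.

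### 3.4 The Core Guarantee

The first half of the analysis uses no probability. Whatever the coins are, every coalition is protected unless a purse runs out.

**Proposition 4.** *If no accepted offer is void, then $W$ is in the $\bigl(\frac e{e-1}+40\gamma,K\bigr)$-core.*

*Proof.* By assumption, every item that accepts some offer is in $W$. For an item of arc $j$, the symbols $t_c$, $\lambda_i(t_c)$, $z_c$ and $a_c$ refer to run $j$.

*Personalized prices.* Let $\pi_i(c)=\lambda_i(t_c)u_i(c)z_c$, so that $\sum_i\pi_i(c)=w(c)$.

If $c\notin W$ and $i$ is off track at $c$, let $\pi'_i(c)=r\,u_i(c)/g_i$, with $g_i$ as in the offer $q_c$. Otherwise let $\pi'_i(c)=0$. An item outside $W$ rejected $q_c$, so $\sum_i\pi'_i(c)\le\gamma w(c)$ for every item.

Suppose $w(T)\le|S|L/n=(1+6\gamma)|S|$. By averaging, some $i\in S$ has
$$\pi_i(T)+\pi'_i(T)\le(1+\gamma)(1+6\gamma)\le1+8\gamma.\tag{2}$$
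Fix this voter, and put $U=u_i(W)$ and $N=U+K$.

*Unfunded items at which $i$ is off track.* At all times $g_i\le1+K\ell+(e-1)U+U\le3N$. By (2),
$$u_i(\{c\in T\setminus W: i\text{ is off track at }c\})\le3\gamma N\,\pi'_i(T)\le3.3\,\gamma N.\tag{3}$$
If $i$ is off track at every item, then $u_i(T)\le U+3.3\gamma N$, which suffices.

*The remaining items.* Otherwise $i$ is on track at some item, say of arc $j$. Put $\Lambda=\Lambda_i^j$. Let $G$ consist of all items of the arcs $k\notin\{j,j+1\}$, together with the items of arcs $j$ and $j+1$ at which $i$ is on track. The latter form a prefix of each of these two arcs. At every item outside $G$, voter $i$ is off track.

Every arc $k$ that meets $G$ has $|\ln(\Lambda_i^k/\Lambda)|\le4\gamma$. For $k=j+1$, this holds because the test for arc $j+1$ examines run $j$. Steadiness then gives
$$\lambda_i(t_c)\ge e^{-8\gamma}\Lambda\quad(c\in G),\qquad\sum_{c\in G}\xi_i(c)\le\frac{r\gamma^2e^{4\gamma}}\Lambda+4\le\frac{2\gamma}\Lambda+4.\tag{4}$$
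The term $4$ accounts for the last item of each of the two prefixes, since $\xi_i(c)\le e-1$.

Let $Y=\sum_{c\in G}\theta_cu_i(c)a_c$. Each arc $k\notin\{j,j+1\}$ contributes to $Y$ the amount
$$y_i^k(\ell)-y_i^k(t_0)-K\gamma\ \ge\ \frac{e^{-4\gamma}\ell-t_0}{\Lambda_i^k}-K\gamma\ \ge\ \frac{\gamma(1-5\gamma)}{\Lambda_i^k}-K\gamma\ \ge\ \frac{\gamma(1-9\gamma)}\Lambda-K\gamma.$$
There are $r-2$ such arcs, and $Y\le(e-1)U$. Therefore
$$Y\ge\frac{1-11\gamma}\Lambda-K\qquad\text{and}\qquad\frac1\Lambda\le2N.\tag{5}$$

Now use $e-1\le z_c+(e-1-z_c)^+$, the definition of $\xi_i$, and (2), (4) and (5):
$$\begin{aligned}
(e-1)\,u_i(T\cap G)&\le\sum_{c\in T\cap G}u_i(c)z_c+\sum_{c\in G}u_i(c)(e-1-z_c)^+\\
&\le\frac{e^{8\gamma}\pi_i(T)}\Lambda+e\,u_i(W\cap G)-Y+\frac{2\gamma}\Lambda+4\\
&\le\frac{e^{16\gamma}-1+13\gamma}\Lambda+e\,u_i(W\cap G)+K+4\\
&\le62\gamma N+e\,u_i(W\cap G)+K+4.
\end{aligned}$$
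The last step uses $e^{16\gamma}-1\le18\gamma$, which holds for $\gamma\le1/100$.

By (3), $u_i(T\setminus G)\le u_i(W\setminus G)+3.3\gamma N$. Combining the two bounds,
$$u_i(T)\le\frac e{e-1}U+40\gamma(U+K)+\frac{K+4}{e-1}<\Bigl(\frac e{e-1}+40\gamma\Bigr)U+K,$$
because $40\gamma\le0.4$, $1/(e-1)<0.59$ and $K\ge r^{13}$. ∎

### 3.5 The Purses Suffice

It remains to show that the purses rarely run out. We compare every run with the same *ideal weights*, which the mechanism never computes. These are positive numbers $\lambda_i^*$ satisfying
$$\lambda_i^*\Bigl(K+\sum_cu_i(c)Q_c\Bigr)=1,\quad\text{where}\quad Q_c=Q\bigl(w(c)/\nu_c^*\bigr),\quad\nu_c^*=\sum_i\lambda_i^*u_i(c).\tag{6}$$
They exist by Brouwer's theorem, since (6) is a fixed-point equation for a continuous self-map of $[\frac1{K+m},\frac1K]^n$. In particular,
$$\lambda_i^*\le1/K\qquad\text{and}\qquad\sum_c\nu_c^*Q_c\le n.$$

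We measure relative errors by $h(x)=x-1-\ln x\ge0$. For $x>0$ and $s\in(0,1]$,
$$|\ln x|\ge s\ \Rightarrow\ h(x)\ge\frac s3|\ln x|,\qquad\text{and hence always}\quad|\ln x|\le s+\frac{3h(x)}s.\tag{7}$$
Indeed, $a\mapsto h(e^a)$ is convex, vanishes at $0$, and is at least $s^2/3$ at $a=\pm s$.

Fix a run. The times $t_c$ of all items are independent and uniform on $[0,1)$. Define
$$\rho_i(t)=\frac{\lambda_i^*}{\lambda_i(t)},\qquad\Psi_i(t)=t\,h(\rho_i(t)),\qquad R_i(t)=\lambda_i^*\Bigl(K+\frac1{1-t}\sum_{c:\,t_c\ge t}u_i(c)Q_c\Bigr).$$
The next lemma shows that the weights approach the ideal ones at a rate that does not depend on the instance.

**Lemma 2.** *For every $t\in(0,\ell]$ and every voter $i$, we have $\mathbb E\,h(R_i(t))\le1/K$. Moreover,*
$$\mathbb E\sum_i\Bigl[\Psi_i(t)+\int_0^th\bigl(R_i(s)/\rho_i(s)\bigr)\,ds\Bigr]\le\kappa n.$$

*Proof.* By (6), $\mathbb ER_i(t)=1$. Since $t\le1/2$,
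$$\operatorname{Var}R_i(t)=(\lambda_i^*)^2\frac t{1-t}\sum_c(u_i(c)Q_c)^2\le\lambda_i^*.$$
Also $R_i(t)\ge K\lambda_i^*$ and $h(x)\le(x-1)^2/x$. This proves the first claim.

*Jumps.* When $c$ arrives, $y_i$ increases by $\Delta_i(c)=\theta_cu_i(c)a_c\le2$. Use the superscripts $-$ and $+$ for values just before and just after the arrival, and put
$$d_i(c)=\lambda_i^-\Delta_i(c)-t_c\ln(y_i^+/y_i^-).$$
From $\frac x{1+x}\le\ln(1+x)\le x$ we get $0\le d_i(c)\le2(\lambda_i^--\lambda_i^+)$.

The weight starts at $0$ and is never negative, so its total decrease is at most its total increase. It increases only between arrivals, at rate at most $1/(1+Kt)$. Hence
$$\sum_cd_i(c)\le\frac{2\ln(1+K)}K.\tag{8}$$

*Evolution of $\Psi_i$.* We have $\Psi_i(t)=\lambda_i^*y_i-t-t\ln(\lambda_i^*y_i/t)$, which tends to $\lambda_i^*$ as $t\to0$. Between arrivals its derivative is $(\lambda_i^*-\lambda_i)K-\ln\rho_i$. At the arrival of $c$ it changes by $(\lambda_i^*-\lambda_i^-)\Delta_i(c)+d_i(c)$.

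Let $a_c^*=\mathbf 1\{w(c)\le\theta_c\nu_c^*\}$. Acceptance is monotone in the offer, so
$$\sum_i(\lambda_i^*-\lambda_i^-)\Delta_i(c)=(\nu_c^*-\nu_c)\theta_ca_c\le(\nu_c^*-\nu_c)\theta_ca_c^*.$$

An item that has not arrived before time $s$ arrives at rate $1/(1-s)$. Its multiplier is independent of the past, and $\mathbb E[\theta_ca_c^*]=Q_c$. So the expected sum of the right-hand sides, over arrivals before $t$, equals
$$\mathbb E\int_0^t\sum_i(\lambda_i^*-\lambda_i(s))\,\frac1{1-s}\sum_{c:\,t_c\ge s}u_i(c)Q_c\,ds.$$
Adding the initial values, the change between arrivals and (8),
$$\mathbb E\sum_i\Psi_i(t)\le\frac{1+2\ln(1+K)}K\,n+\mathbb E\sum_i\int_0^t\Bigl[\Bigl(1-\frac1{\rho_i}\Bigr)R_i-\ln\rho_i\Bigr]ds.$$
The integrand equals $h(R_i)-h(R_i/\rho_i)$. The first claim now gives the second. ∎

Let $\Gamma=\{t_0,t_0+\gamma^3,\dots,\ell\}$, a grid of $r^2+1$ times. Define the *error* of run $j$ as
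$$Z^j=\sum_i\Bigl[\sum_{t\in\Gamma}\Psi_i(t)+\int_0^\ell\bigl(h(R_i/\rho_i)+h(R_i)\bigr)\,dt\Bigr].$$
By Lemma 2, $\mathbb EZ^j\le(r^2+3)\kappa n$. Let $B$ be the set of voters who are off track at some item.

**Lemma 3.** *With probability at least $1-\delta$, we have $|B|+\sum_jZ^j\le\gamma^6n$.*

*Proof.* Consider the following conditions on a voter $i$ and a run:

1. $|\ln\rho_i(t)|\le\gamma$ for all $t\in\Gamma$;
2. $\sum_{c:\,t_0\le t_c<s}\xi_i(c)\le\gamma^2/(2\lambda_i^*)$ for all $s\le\ell$.

Loads are increasing, and consecutive grid times have ratio at most $1+\gamma$. So Condition 1 implies $|\ln\rho_i(t)|\le2\gamma$ throughout $[t_0,\ell]$, and in particular $\Lambda_i^j\le2\lambda_i^*$. It follows that a voter who meets both conditions in every run is not in $B$.

Fix run $j$. By (7), a voter who violates Condition 1 has $\Psi_i(t)\ge t_0\gamma^2/3=\gamma^4/3$ at some grid time. There are thus at most $3r^4Z^j$ such voters.

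For Condition 2, fix the positions and reveal the multipliers in order of arrival. By Lemma 1, $\xi_i(c)$ has conditional mean zero. Its conditional variance is at most
$$e^2u_i(c)^2\Pr[\theta\ge z_c]\le e^2u_i(c)Q(z_c),$$
which is $e^2$ times the conditional mean of $\Delta_i(c)$.

Stop the sum of the $\xi_i(c)$ as soon as $y_i$ exceeds $1/\lambda_i^*$. The increments $\Delta_i(c)$ included then total at most $1/\lambda_i^*+2\le2/\lambda_i^*$. So the stopped martingale has variance at most $15/\lambda_i^*$. By Doob's maximal inequality, it ever exceeds $\gamma^2/(2\lambda_i^*)$ with probability at most $60r^4\lambda_i^*\le60r^4\kappa$.

Under Condition 1 the sum is never stopped, because $y_i(\ell)\le e^\gamma\ell/\lambda_i^*<1/\lambda_i^*$. So a voter meets Condition 1 and violates Condition 2 with probability at most $60r^4\kappa$.

Summing over the runs,
$$\mathbb E\Bigl[|B|+\sum_jZ^j\Bigr]\le r\bigl[(3r^4+1)(r^2+3)+60r^4\bigr]\kappa n\le5r^7\kappa n\le\delta\gamma^6n.$$
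Markov's inequality completes the proof. ∎

**Proposition 5.** *With probability at least $1-\delta$, no accepted offer is void.*

*Proof.* Assume the event of Lemma 3. We show that the accepted offers of each list total at most its purse.

*Offers of run $j$.* The accepted offers total $\sum_i\sum_c\lambda_i^-\Delta_i(c)$. By (8),
$$\sum_c\lambda_i^-\Delta_i(c)\le\kappa+\sum_ct_c\ln\frac{y_i^+}{y_i^-}\le\kappa+\int_0^\ell\ln\frac{y_i(\ell)}{y_i(s)}\,ds.$$
For the last step, write $t_c=\int_0^\ell\mathbf 1\{s\le t_c\}\,ds$. The jumps of $\ln y_i$ from time $s$ on total at most $\ln(y_i(\ell)/y_i(s))$.

The integrand equals
$$\ln\frac\ell s+\ln\rho_i(\ell)+\ln\frac{R_i(s)}{\rho_i(s)}-\ln R_i(s).$$
The first term integrates to $\ell$. Bound each of the others by $|\ln x|\le\gamma+3r\,h(x)$, and sum over the voters. The total is at most
$$n\ell(1+3\gamma)+3rZ^j+\kappa n\le\gamma n\bigl[(1+\gamma)(1+3\gamma)+3\gamma^4+\gamma^{12}\bigr]\le\gamma(1+5\gamma)n.$$

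*Supplementary offers of arc $j$.* Let $X$ be the set of items that accept them, and let $P$ be the sum of the accepted offers. Then $w(X)\le P$.

Only voters in $B$ contribute to $P$. Since $g_i\ge1$ and $x\le2\ln(1+x)$ on $[0,1]$, their contributions telescope:
$$P\le2r^2\sum_{i\in B}\ln\Bigl(1+\frac{u_i(X)}{y_i^{j-1}(\ell)}\Bigr).$$
We have $\lambda_i^*y_i^{j-1}(\ell)=\ell\,\rho_i^{j-1}(\ell)$ and $\ell\ge\gamma$. So each summand is at most
$$\ln\bigl(1+\lambda_i^*u_i(X)\bigr)+\ln r+|\ln\rho_i^{j-1}(\ell)|\ \le\ \gamma^5\lambda_i^*u_i(X)+6\ln r+1+3r\,\Psi_i^{j-1}(\ell).$$
Here we used $\ln(1+x)\le\gamma^5x+5\ln r$, and (7) with $s=1$.

Every item has either $\nu_c^*\le w(c)$ or, by Lemma 1, $Q_c\ge1/2$. Hence
$$\sum_i\lambda_i^*u_i(X)=\sum_{c\in X}\nu_c^*\le w(X)+2\sum_c\nu_c^*Q_c\le P+2n.$$
Since $6\ln r+1\le3r$, we obtain
$$P\le2r^2\bigl[\gamma^5(P+2n)+3r(|B|+Z^{j-1})\bigr]\le2\gamma^3(P+5n).$$
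As $\gamma\le1/100$, this gives $P\le\gamma^2n$. ∎

Since $40\gamma\le\varepsilon$, Propositions 3, 4 and 5 together prove Theorem 2.

**Remark 2.** The proof takes no union bound over voters, items or coalitions. Proposition 4 protects all voters, including the unlucky ones, and probability is used only to show that the unlucky are few enough to be paid for. This is why $K$ does not depend on the instance.

## 4 Conclusions

Approximate proportional representation remains possible when the city does not know what its projects cost. For additive utilities, up to an additive term and a failure probability that do not depend on the instance, all coalitions can be protected at once with the same optimal factor $e/(e-1)$ that a single buyer faces.

Several questions remain open. Our additive term is large, and its true dependence on $\varepsilon$ and $\delta$ is unknown. We do not know whether the failure probability in Theorem 2 can be removed, or whether a deterministic polynomial-time mechanism can achieve a constant factor with a constant additive term. It would also be useful to treat suppliers who bid for several projects, and to extend Theorem 2 to submodular utilities.

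## References

[1] N. Anari, G. Goel, A. Nikzad. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. FOCS 2014.

[2] H. Aziz, B. E. Lee, N. Talmon. Proportionally representative participatory budgeting: Axioms and algorithms. AAMAS 2018. arXiv:1711.08226.

[3] E. Balkanski, J. D. Hartline. Bayesian budget feasibility with posted pricing. WWW 2016.

[4] P. Becker, M. Greger, D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.

[5] X. Bei, N. Chen, N. Gravin, P. Lu. Budget feasible mechanism design: From prior-free to Bayesian. STOC 2012.

[6] M. Brill, S. Forster, M. Lackner, J. Maly, J. Peters. Proportionality in approval-based participatory budgeting. AAAI 2023. arXiv:2302.03672.

[7] N. Chen, N. Gravin, P. Lu. On the approximability of budget feasible mechanisms. SODA 2011.

[8] B. Fain, A. Goel, K. Munagala. The core of the participatory budgeting problem. WINE 2016.

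[9] B. Fain, K. Munagala, N. Shah. Fair allocation of indivisible public goods. EC 2018.

[10] P. Faliszewski, Ł. Janeczko, A. Kaczmarczyk, G. Lisowski, P. Skowron, S. Szufa. Strategic cost selection in participatory budgeting. arXiv preprint, 2024.

[11] Y. Gao, A. Peysakhovich, C. Kroer. Online market equilibrium with application to fair division. NeurIPS 2021.

[12] Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC 2020.

[13] K. Munagala, Y. Shen, K. Wang, Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. SODA 2022.

[14] R. B. Myerson. Optimal auction design. Mathematics of Operations Research 6(1), 1981.

[15] D. Peters. Proportionality and strategyproofness in multiwinner elections. AAMAS 2018. arXiv:2104.08594.

[16] D. Peters, P. Skowron. Proportionality and the limits of welfarism. EC 2020.

[17] D. Peters, G. Pierczyński, P. Skowron. Proportional participatory budgeting with additive utilities. NeurIPS 2021. The quotation is from the 2020 preprint, arXiv:2008.13276.

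[18] Y. Singer. Budget feasible mechanisms. FOCS 2010.

[19] P. Skowron. Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928, 2026.
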